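# Limits to exact upper-envelope recovery in infinite-horizon discrete-continuous dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error-free guarantee for the fast upper-envelope scan (FUES) of Dobrescu and Shanker (2022) needs a grid that is fine relative to the smallest jump in the policy function. They leave open when an infinite-horizon policy has finitely many jumps. We show that this question has no algorithmic answer. Our models are finitely described and have one bounded asset, log utility, a constant interest rate, and discrete choices that affect survival and the transitions of a finite state. The discount factor, interest rate and bequest weight can be fixed at any rational values that satisfy one inequality. In this class it is undecidable whether the policy has finitely many jumps on a fixed compact wealth interval, even with an oracle for the halting problem. When the jumps are finite in number, their size has no computable lower bound. No algorithm can always select an optimal point from two explicit endogenous grid points, and one fixed model has no computable optimal discrete choice. With a finite horizon, jumps are finite in number and optimality is decidable. The constructions use exact ties and do not restrict approximate solution.

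**Key Words:** dynamic programming, endogenous grid method, policy discontinuities, undecidability

**JEL Classification:** C61, C63, D15

## 1 Introduction

Many quantitative models combine a saving decision with discrete decisions, such as when to retire or whether to buy a house. The endogenous grid method (EGM) of Carroll (2006) solves the Euler equation of such a model cheaply. Because the problem is not concave, some of the resulting candidates are sub-optimal and must be discarded in an upper-envelope step.

Dobrescu and Shanker (2022) propose FUES for this step and state conditions under which it makes no errors. The central condition compares the grid spacing with the smallest jump between policy branches. A smallest jump exists if there are finitely many jumps, which is what they observe in their infinite-horizon application. In their footnote 9 and their conclusion, they leave open the conditions under which this property holds. If one could recognize the property and then bound the smallest jump, one would know how fine a grid their guarantee calls for.

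We show that neither task can be carried out in general. We study an infinite-horizon saver with one bounded asset, log utility and a constant interest rate. Each period she has at most four discrete options, which affect her survival and her next discrete state. Fix any discount factor, interest rate and bequest weight that satisfy Assumption 1 below. We prove four results.

1. It is undecidable whether a model has finitely many jumps on the wealth interval $[1,2]$, counting over all discrete states. The problem is $\Sigma^0_2$-hard, so it is strictly harder than the halting problem (Proposition 1). Any effectively listed family of checkable sufficient conditions therefore misses some model with finitely many jumps.
2. Among models with finitely many jumps on $[1,2]$, neither the size of the jumps nor the distance between them has a computable lower bound in terms of the length of the model's description (Corollary 1).
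3. No algorithm can always select an optimal point from two EGM candidates, even when their states and policies are fixed, known rational numbers (Proposition 2).
4. In one fixed model, no algorithm returns an optimal discrete choice at every rational wealth level, however ties are broken (Proposition 3).

The infinite horizon is essential. Every finite-horizon version of these models has finitely many jumps and decidable optimality (Claim 1).

Our results concern exact solution in the worst case. The models are built around exact ties, and they are not the three applications of Dobrescu and Shanker. Nor do the results contradict their Proposition 1, which takes exact candidate values and a suitable grid as given. We show that these inputs cannot in general be produced from the model.

The results apply equally to the methods of Fella (2014), Iskhakov et al. (2017) and Druedahl and Jørgensen (2017). Iskhakov et al. describe how kinks propagate backward from future discrete choices, and Fischer and Christensen (2019) find dense kinks in discrete-time stopping problems. We know of no earlier work on whether finiteness of the jump set can be decided. Boldrin and Montrucchio (1986) obtain complicated optimal policies by designing the payoff and taking a small discount factor, and Richter and Wong (1999) obtain non-computable equilibria from general computable primitives. Here utility is logarithmic, the discount factor is given, and a model is a finite table of rational numbers. Brázdil et al. (2013) prove NP-hardness for a related model of wealth with interest but without a consumption choice.

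The proof borrows two ideas from computer science. Storing counters as the exponents of one number is due to Minsky (1967). Letting a player guess a computation, and checking each guess by repeated multiplication in a side branch, is a technique from weighted timed games (Bouyer et al., 2015; Guilmant et al., 2025); see also Berendsen et al. (2009) for probabilistic timed automata. Those reductions use at least two continuous variables and can impose equality tests on them. Our saver has one continuous variable, which she can adjust freely through consumption. The multiplications must come from her Euler equation, and counting jumps requires control of her policy at every real wealth level in every discrete state.

Section 2 presents the model and explains the construction informally. Section 3 gives the formal statements and proofs. Section 4 concludes.

## 2 Illustrative application

### 2.1 Model environment

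Fix rational numbers $\beta\in(0,1)$, $R>1$ and $B\ge0$. They are the discount factor, the gross interest rate and the bequest weight. Let
$$\mathbb L=\{r\log H: r,H\in\mathbb Q,\ H>0\},$$
which is a vector space over $\mathbb Q$.

A *model* consists of a finite set $Z$ of discrete states and a finite set of options for each state. An option has a price $q\ge0$, a service utility $h\in\mathbb L$, a death probability $m<1$, and transition probabilities $P(z')$ with $m+\sum_{z'}P(z')=1$. Prices and probabilities are rational, and each state has an option with $q=0$. The term $h$ has the form of the utility from housing services in a Cobb–Douglas specification.

An agent with wealth $x\in(0,2]$ and no labor income picks an option and saves $a\in(0,2/R]$. She consumes $c=x-q-a>0$, and her next wealth is $x'=Ra$. If she dies, she values her bequest at $B\log x'$. Let $V(z,x)$ be the supremum of her expected discounted utility. The Bellman equation is
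$$V(z,x)=\max_{\text{option},\,a}\Big\{\log(x-q-a)+h+\beta\Big[mB\log(Ra)+\sum_{z'}P(z')V(z',Ra)\Big]\Big\}.\tag{1}$$

**Definition 1** *An optimal saving policy assigns to each $(z,x)$ the saving of some maximizer in (1). A model has finitely many jumps on an interval $I$ if some optimal saving policy has finitely many discontinuities on $Z\times I$.*

**Assumption 1** $(1-\beta R)\,\big(\beta(R-1)B-1\big)>0$.

The assumption covers an impatient saver with a strong bequest motive, for example $\beta=0.945$, $R=1.025$ and $B\ge43$. It also covers any saver with $\beta R>1$ and no bequest motive. We maintain it throughout.

### 2.2 The Euler equation

Suppose an option has discounted continuation value $(A-1)\log x'$, up to a constant, where $A>1$. We call $A$ its *coefficient*. The Euler equation $1/c=(A-1)/a$ gives
$$x'=\rho\,(x-q),\qquad\text{where}\quad A=A(\rho):=\frac{R}{R-\rho}.$$
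Optimal saving thus multiplies wealth by $\rho$. The coefficient $A^*=R/(R-1)$ keeps wealth constant. Assumption 1 will let us obtain coefficients on both sides of $A^*$ by varying the death probability.

Put $h_A=\log A-(A-1)\log\rho$. If the agent has $y=x-q$ to allocate and chooses $x'=\rho ye^{\xi}$, direct substitution gives
$$\log(y-x'/R)+h_A+(A-1)\log x'=A\log y-\varphi_A(\xi),\tag{2}$$
where
$$\varphi_A(\xi)=-\log\big(A-(A-1)e^\xi\big)-(A-1)\xi .$$
We call $\xi$ the *deviation*.

A lumpy purchase can test the level of wealth. For $1<A^\circ<A^*$, let $q^\circ=1-A^\circ/A^*$. With $s=\log x$, define
$$\psi(s)=A^*s-A^\circ\log\frac{e^s-q^\circ}{1-q^\circ}.\tag{3}$$
This is the shortfall from $A^*\log x$ of a purchase with price $q^\circ$, coefficient $A^\circ$ and a suitable service utility.

Set $\varphi_A$ and $\psi$ equal to $+\infty$ where the logarithms are undefined. Both functions vanish at zero together with their first derivatives, and both have positive second derivatives on their domains. Any deviation is therefore costly, and so is a purchase at any wealth other than $x=1$.

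### 2.3 What EGM and FUES must resolve

Take three multiplicatively independent rationals $p_1,p_2,p_3$ slightly above one. The wealth level $p_1^{-n_1}p_2^{-n_2}p_3^{-n_3}$ stores three counters, and saving increments or decrements them. The agent's discrete choices trace a path through the instructions of a counter machine. She receives a small bonus if she reaches the halting instruction.

After each step, chance may send her to an *audit*. There she avoids a loss only by multiplying her wealth back to one and making the purchase. If she has claimed that counter $i$ is zero, the audit does not offer the factor $p_i$. We choose the probabilities so that a false claim, or a deviation large enough to alter a counter, costs more than the bonus is worth.

The agent then strictly prefers to start the machine only in a narrow wealth interval around each input on which it halts. Her saving jumps at both ends of that interval. We place these intervals in $[1,2]$, so that counting jumps amounts to counting halting inputs.

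## 3 Theoretical foundations

We write $\mathbb N=\{0,1,\dots\}$ and abbreviate "recursively enumerable" to r.e. We use the following standard facts.

* **(F1)** From an index of an r.e. set, one can compute a deterministic three-counter machine that halts from counters $(i,0,0)$ exactly when $i$ is in the set. Its instructions are "increment", "branch if zero, otherwise decrement" and "halt". (The third counter turns $i$ into $2^i$, after which the two-counter simulation of Minsky (1967, Chapter 14) applies.) We may assume that it empties its counters before halting, so that it takes at least $i$ steps.
* **(F2)** Deciding from an index whether an r.e. set is finite is $\Sigma^0_2$-complete. No decidable set separates the Turing machines that halt with output 0 from those that halt with output 1 (Rogers, 1967).
* **(F3)** A set defined by a first-order formula over the ordered real field is semialgebraic, and sentences with rational coefficients are decidable (Tarski, 1951). A semialgebraic function on an interval has finitely many discontinuities (Bochnak et al., 1998).

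### 3.1 The finite-horizon problem

**Claim 1** *Truncate a model after $T$ periods. In each state let the terminal payoff be a positive rational multiple of $\log x$, or $-\infty$. On any wealth interval where the truncated value is finite, the smallest optimal first-period saving exists and has finitely many discontinuities. Optimality of a rational first-period decision at a rational wealth level is decidable.*

**Proof.** There are finitely many ways to assign an option to each history of discrete states. Discard those that reach a payoff of $-\infty$ with positive probability. For each remaining assignment, the continuous decisions are finitely many bounded variables subject to linear constraints. The objective is a positive rational combination of their logarithms, plus an element of $\mathbb L$.

Multiply all objectives by a common denominator and exponentiate. Each becomes a monomial with a positive rational coefficient. The maximizers therefore form a non-empty compact set, defined by a first-order formula that can be computed from the model. Apply (F3). ■

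### 3.2 The general construction

For $C\subseteq\{1,2,3\}$, let $\mathbb N^C$ be the set of vectors in $\mathbb N^3$ that vanish outside $C$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors.

**Definition 2** *A program is a finite directed graph in which each vertex $v$ has at most two successors and an increment $\mathbf e(v)\in\{\mathbf 0,\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3\}$. Some vertices carry a guard $C(v)\subseteq\{1,2,3\}$, and successors of guarded vertices are guarded. One vertex, $\mathrm{fin}$, has guard $\emptyset$ and no successors.*

*An accepting run of length $T\ge1$ is a sequence $(v_t,\mathbf n_t)_{t=0}^T$, with $\mathbf n_t\in\mathbb Z^3$ and $v_T=\mathrm{fin}$, such that for each $t\ge1$:*

1. *$v_t$ is a successor of $v_{t-1}$;*
2. *$\mathbf n_t=\mathbf n_{t-1}+\mathbf e(v_{t-1})$;*
3. *$\mathbf n_t\in\mathbb N^{C(v_t)}$ if $v_t$ is guarded.*

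#### 3.2.1 Options and constants

Each discrete state $z$ will have a growth factor $\rho_z$. Write $A_z=A(\rho_z)$, $b_z=\log\rho_z$ and $\varphi_z=\varphi_{A_z}$. One state, called *idle*, has growth factor one.

We specify an option by a coefficient $A$, a price, a *premium* $g\in\mathbb L$, and at most two *target* states $z_j$ with probabilities $P_j$. Its service utility is $h_A+g$. A surviving agent who reaches no target becomes idle. The death probability is
$$m=\frac{(A-1)/\beta-A^*-\sum_jP_j(A_{z_j}-A^*)}{B-A^*},\tag{4}$$
which ensures that
$$\beta\Big[mB+\sum_jP_jA_{z_j}+\Big(1-m-\sum_jP_j\Big)A^*\Big]=A-1.\tag{5}$$

Let $m^*$ be the value of (4) when all coefficients equal $A^*$. Assumption 1 says that $(A^*-1)/\beta$ lies strictly between $A^*$ and $B$, so $0<m^*<1$. Set $\pi=(1-m^*)/4$ and $\nu=\beta\pi$.

Choose primes $N_1<N_2<N_3$, and put
$$p_i=\frac{N_i}{N_i-1},\qquad \alpha_i=\log p_i,\qquad \boldsymbol\alpha=(\alpha_1,\alpha_2,\alpha_3).$$
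Then $\alpha_1>\alpha_2>\alpha_3>0$. All coefficients will belong to $\mathcal A=\{A(1)\}\cup\{A(p_i^{\pm1}):i=1,2,3\}$. Take the primes so large that $p_1<R$, that $\alpha_1\le1/2$, and that (4) lies in $(0,1-2\pi)$ whenever all coefficients are in $\mathcal A$ and $\sum_jP_j\le2\pi$. This is possible because the elements of $\mathcal A$ tend to $A^*$ as the primes grow.

For $\mathbf w\in\mathbb Z^3\setminus\{\mathbf 0\}$, the number $e^{\mathbf w\cdot\boldsymbol\alpha}$ is a ratio of two positive integers, each at most $N_3^{|\mathbf w|_1}$. They are distinct, because the largest $N_i$ with $w_i\ne0$ divides exactly one of them. Hence
$$|\mathbf w\cdot\boldsymbol\alpha|\ge N_3^{-|\mathbf w|_1}.\tag{6}$$

Use $A^\circ=A(1/p_1)$ in (3). Choose $\gamma\in(0,1]$, and then $\kappa\in\mathbb L$, such that for all $A\in\mathcal A$ and all $\xi$,
$$\varphi_A(\xi)\ge\gamma\min\{1,\xi^2\},\qquad \psi(\xi)\ge\gamma\min\{1,\xi^2\},\qquad 0<\kappa<\gamma(\alpha_3/2)^2.\tag{7}$$
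Finally, let $\varepsilon\in(0,\pi]$ be rational and put $\lambda=\beta\varepsilon$. We fix $\varepsilon$ in (11) below. None of these constants depends on the program.

#### 3.2.2 The model of a program

The table lists the states and options. Unless stated otherwise, an option in state $z$ has coefficient $A_z$, price zero, premium zero and no targets. We put $p_0=1$.

| State | Growth factor | Options |
|---|---|---|
| idle | $1$ | One option. |
| $\mathrm{fin}$ | $1$ | One option, with premium $\kappa$. |
| checkout | $1$ | *Give up*, with premium $-\kappa$. *Purchase*, with coefficient $A^\circ$, price $q^\circ$ and premium $-A^\circ\log(1-q^\circ)$. |
| audit $(C,i)$, for $C\subseteq\{1,2,3\}$ and $i\in C\cup\{0\}$ | $p_i$ | One option for each $z'\in\{\text{checkout}\}\cup\{(C,j):j\in C\}$. It targets $z'$ with probability $\pi$. |
| vertex $v\ne\mathrm{fin}$ | $e^{-\mathbf e(v)\cdot\boldsymbol\alpha}$ | *Quit*, and one option for each successor $v'$. The latter targets $v'$ with probability $\varepsilon$ and, if $v'$ is guarded, $(C(v'),0)$ with probability $\pi$. |

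This is a model in the sense of Section 2.1. It has at most four options per state and can be computed from the program.

Let $\bar s=\log2$. For $s\le\bar s$, define the *loss* $L_z(s)=A_zs-V(z,e^s)$. Write $U_C=L_{(C,0)}$. For a vertex $v$, let $U_v=U_{C(v)}$ if $v$ is guarded, and $U_v=0$ otherwise.

**Claim 2** *The losses are bounded and continuous, and the maximum in (1) is attained. We have $L_{\rm idle}=0$, $L_{\rm fin}=-\kappa$ and $L_{\rm checkout}=\min\{\kappa,\psi\}$. In every other state,*
$$L_z(s)=\min_{s'\le\bar s}\big\{\varphi_z(s'-s-b_z)+W_z(s')\big\},\tag{8}$$
*where*
$$W_{(C,i)}=\nu\min\Big\{L_{\rm checkout},\ \min_{j\in C}L_{(C,j)}\Big\},\tag{9}$$
$$W_v=\min\Big\{0,\ \min_{v'\text{ successor of }v}\big[\nu U_{v'}+\lambda L_{v'}\big]\Big\}.\tag{10}$$
*The optimal decisions are the minimizers in these formulas, and their deviations are uniformly bounded. Audit losses are non-negative, and vertex losses are at least $-\kappa$.*

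**Proof.** By (2), (3) and (5), substituting $A_zs-L_z(s)$ into (1) gives exactly these formulas. The choice $s'=\min\{s+b_z,\bar s\}$ has a deviation in $[-\alpha_1,0]$, and the sublevel sets of $\varphi_z$ are compact. So (8)–(10) map bounded continuous functions to bounded continuous functions, and the minima are attained at bounded deviations. This map is a contraction with modulus $\nu+\lambda<1$, and it preserves the stated lower bounds. Let $\tilde L$ be its fixed point, and put $\tilde V(z,x)=A_z\log x-\tilde L_z(\log x)$.

It remains to show that $\tilde V=V$. All payoffs are bounded above. For a plan with finite value we therefore have $\beta^t\mathbb E[\mathbb 1_{\rm alive}\log c_t]\to0$. Since $c_t\le x_t\le2$, it follows that $\beta^t\mathbb E[\mathbb 1_{\rm alive}\tilde V(z_t,x_t)]\to0$. Iterating the Bellman inequality shows that the plan is worth at most $\tilde V$. For a plan that always uses minimizers, the inequalities are equalities and log wealth changes by a bounded amount each period. The same limit holds, so that plan attains $\tilde V$. ■

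### 3.3 Proof that optimal plans follow the program

Let $\Lambda_C=\{-\mathbf n\cdot\boldsymbol\alpha:\mathbf n\in\mathbb N^C\}$. This set has finitely many points in each bounded interval. The next claim says that an audit detects any distance from $\Lambda_C$.

**Claim 3** *There is a constant $K\ge N_3$, independent of $\varepsilon$ and of the program, such that:*

1. *$U_C=0$ on $\Lambda_C$.*
2. *After choosing next log wealth $s'$ in an audit state, an optimizing agent visits at most $2(\bar s-s')/\alpha_3$ further audit states.*
3. *$U_C(s)\ge K^{-1-|s|}\min\{1,\operatorname{dist}(s,\Lambda_C)^2\}$ and $U_\emptyset(s)\ge K^{-1}\min\{1,s^2\}$.*

**Proof.** For item 1, start from $-\mathbf n\cdot\boldsymbol\alpha$ and visit each state $(C,j)$ exactly $n_j$ times, with zero deviations. Log wealth never exceeds zero. The agent reaches the checkout at $s=0$, where $\psi=0$.

For item 2, formula (9) shows that the agent targets $(C,j)$ at $s'$ only if $L_{(C,j)}(s')\le L_{\rm checkout}(s')\le\kappa$. By (7), her deviation in that state is less than $\alpha_3/2$ in absolute value. Each such visit thus raises log wealth by more than $\alpha_3/2$, and log wealth cannot exceed $\bar s$.

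For item 3, follow optimal decisions from $(C,0)$ at $s$ to the checkout. Let $\ell$ be the number of further audit states visited, and let $\xi_0,\dots,\xi_\ell$ be the deviations. Since $U_C\le\nu\kappa$, we have $|\xi_0|<\alpha_3/2$. Item 2 gives $\ell\le1+2(1+|s|)/\alpha_3$, and $\ell=0$ if $C=\emptyset$.

Let $\xi_{\ell+1}$ denote log wealth at the checkout. It equals $s+\mathbf n\cdot\boldsymbol\alpha+\sum_{j\le\ell}\xi_j$ for some $\mathbf n\in\mathbb N^C$. So one of $\xi_0,\dots,\xi_{\ell+1}$ has absolute value at least $\operatorname{dist}(s,\Lambda_C)/(\ell+2)$. Unrolling (8) and (9), and using (7), gives
$$U_C(s)\ge\kappa\nu^{\ell+1}\sum_{j=0}^{\ell+1}\min\{1,\xi_j^2\}\ge\frac{\kappa\nu^{\ell+1}}{(\ell+2)^2}\min\{1,\operatorname{dist}(s,\Lambda_C)^2\}.$$
The bounds on $\ell$ give the required $K$. ■

We now fix $\theta>0$, and then $\varepsilon$, so that
$$\theta\le\alpha_3/100,\qquad 3\theta<K^{-10/\alpha_3},\qquad \lambda\le\nu\theta^2/K^2.\tag{11}$$

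**Claim 4** *Let $v_0\ne\mathrm{fin}$ be a vertex.*

1. *Suppose an accepting run $(v_t,\mathbf n_t)_{t=0}^T$ satisfies $s_t:=-\mathbf n_t\cdot\boldsymbol\alpha\le\bar s$ for all $t$. Then $L_{v_0}(s_0)\le W_{v_0}(s_1)\le-\kappa\lambda^T$.*
2. *Conversely, suppose $W_{v_0}(s_1)<0$. Follow any optimal decisions along the branch on which the discrete state remains a vertex, obtaining $(v_1,s_1),(v_2,s_2),\dots$. Then $v_T=\mathrm{fin}$ for some $T$, and $v_0,\dots,v_T$ are the vertices of an accepting run $(v_t,\mathbf n_t)$. If $\tau$ of the vertices $v_1,\dots,v_T$ are guarded, then*
$$W_{v_0}(s_1)\ge-\kappa\lambda^T,\qquad \max_{1\le t\le T}|s_t|\le T,\qquad|s_1+\mathbf n_1\cdot\boldsymbol\alpha|\le3\theta^\tau.$$
*If in addition $s_1$ is optimal at $s_0$ and $L_{v_0}(s_0)\le0$, then*
$$|s_1-s_0-b_{v_0}|\le\theta^T,\qquad|s_0+\mathbf n_0\cdot\boldsymbol\alpha|\le3\theta^\tau.$$

**Proof.**

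*Part 1: Proof of item 1.* Follow the run with zero deviations. By Claim 3, item 1, every audit term in (10) vanishes. Backward induction from $L_{\rm fin}=-\kappa$ gives the result.

*Part 2: Proof of item 2.* Put $\xi_t=s_{t+1}-s_t-b_{v_t}$.

[Step I: the branch ends.] If $W_{v_{t-1}}(s_t)<0$, then quitting is not optimal, and
$$W_{v_{t-1}}(s_t)=\nu U_{v_t}(s_t)+\lambda L_{v_t}(s_t).$$
Hence $L_{v_t}(s_t)<0$. Unless $v_t=\mathrm{fin}$, we also have
$$L_{v_t}(s_t)=\varphi_{v_t}(\xi_t)+W_{v_t}(s_{t+1}),$$
so $W_{v_t}(s_{t+1})<0$ and the argument repeats. After $t$ steps it gives $W_{v_0}(s_1)\ge-\kappa\lambda^t$. Since $W_{v_0}(s_1)<0$, the branch must reach $\mathrm{fin}$ at a finite time $T$.

The same two equations give $L_{v_t}(s_t)\ge-\kappa\lambda^{T-t}$ and $W_{v_{t-1}}(s_t)\ge-\kappa\lambda^{T-t+1}$. Their left sides are negative, so
$$\varphi_{v_t}(\xi_t)\le\kappa\lambda^{T-t}\quad(1\le t<T),\qquad \nu U_{v_t}(s_t)\le\kappa\lambda^{T-t+1}\quad(1\le t\le T).\tag{12}$$
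Under the additional hypothesis, the first inequality also holds for $t=0$. By (7) and (11), it implies
$$|\xi_t|\le\theta^{T-t}.\tag{13}$$

[Step II: guarded wealth levels are close to codes.] The guard of $\mathrm{fin}$ is empty. So (11), (12) and Claim 3, item 3, give $|s_T|\le\theta$. Each step changes log wealth by at most $\alpha_1+\theta\le1$. Writing $j=T-t+1$, we obtain $|s_t|\le j$ for $1\le t\le T$.

If $t\ge1$ and $v_t$ is guarded, the same three facts give
$$\min\{1,\operatorname{dist}(s_t,\Lambda_{C(v_t)})^2\}\le K^{1+j}\lambda^j/\nu\le(K^2\lambda/\nu)^j\le\theta^{2j}.$$
We can therefore choose $\mathbf n_t\in\mathbb N^{C(v_t)}$ with
$$|s_t+\mathbf n_t\cdot\boldsymbol\alpha|\le\theta^j.\tag{14}$$
In particular, $|\mathbf n_t|_1\le2j/\alpha_3$.

[Step III: consecutive codes agree.] Let $1\le t<T$, with $v_t$ guarded. Then $v_{t+1}$ is guarded and $j\ge2$. Put $\mathbf w=\mathbf n_{t+1}-\mathbf n_t-\mathbf e(v_t)$. Since $s_{t+1}=s_t-\mathbf e(v_t)\cdot\boldsymbol\alpha+\xi_t$, inequalities (13), (14) and (11) give
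$$|\mathbf w\cdot\boldsymbol\alpha|\le3\theta^{j-1}<K^{-10(j-1)/\alpha_3}.$$
On the other hand, $|\mathbf w|_1\le4j/\alpha_3+1\le10(j-1)/\alpha_3$. By (6), $\mathbf w=\mathbf 0$.

[Step IV: the initial segment.] The guarded indices $t\ge1$ are $T-\tau+1,\dots,T$. For $0\le t\le T-\tau$, define $\mathbf n_t=\mathbf n_{t+1}-\mathbf e(v_t)$. This completes an accepting run. The error in (14) at $t=T-\tau+1$ is at most $\theta^\tau$. By (13), the earlier deviations add at most $\theta^\tau+\theta^{\tau+1}+\dots\le2\theta^\tau$. ■

### 3.4 Proof of undecidability

#### 3.4.1 Loading a machine

We turn a machine from (F1) into a program as follows. Each instruction becomes a vertex with guard $\{1,2,3\}$.

* An increment of counter $i$ has increment $\mathbf e_i$ and leads to the next instruction.
* A test of counter $i$ has increment $\mathbf 0$ and two new successors. One has guard $\{1,2,3\}\setminus\{i\}$ and increment $\mathbf 0$. The other has guard $\{1,2,3\}$ and increment $-\mathbf e_i$. Each leads to the corresponding next instruction.
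* The halting instruction has increment $\mathbf 0$ and leads to $\mathrm{fin}$.

Add a *start* vertex with guard $\{1\}$ and increment $\mathbf 0$, leading to the first instruction. A wrong branch at a test violates a guard within two steps. Accepting runs therefore follow the machine's computation.

The *loader* is an unguarded vertex $o$ with increment $\mathbf e_2$, whose successors are $o$ and the start vertex. There is an accepting run from $(o,\mathbf n)$ exactly when $\mathbf n=(i,-j,0)$, where $j\ge1$ and the machine halts on $i$. In that case $\tau$ is at least the machine's running time, so $\tau\ge i$. At most one accepting run starts from any pair $(v,\mathbf n)$.

By (6), the ratio $\alpha_1/\alpha_2$ is irrational. We can therefore choose positive integers $i_1<i_2<\cdots$ and $j_1,j_2,\dots$ such that
$$y_k:=j_k\alpha_2-i_k\alpha_1\in(4^{-k}\alpha_2,\ 2\cdot4^{-k}\alpha_2).$$
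These inequalities are comparisons between rational numbers after exponentiation, so a search computes the two sequences.

Put $I_k=[y_k-3\theta^k,\ y_k+3\theta^k]$. By (11),
$$I_k\subset(0.88\cdot4^{-k}\alpha_2,\ 2.12\cdot4^{-k}\alpha_2).$$
These open intervals are pairwise disjoint and lie in $(0,\alpha_2)$, which is contained in $(0,\bar s)$.

For an r.e. set $S$ of positive integers, take a machine that halts exactly on $\{i_k:k\in S\}$. Let $\mathcal M(S)$ be the model of its program with the loader attached. It can be computed from an index of $S$.

Consider an accepting run from $(o,\mathbf n_0)$, so that $\mathbf n_0=(i_k,-j,0)$ for some $k\in S$. Since $\tau\ge i_k\ge k$, and since $I_k\subset(0,\alpha_2)$, we have
$$s\in(0,\alpha_2)\ \text{ and }\ |s+\mathbf n_0\cdot\boldsymbol\alpha|\le3\theta^\tau\quad\Longrightarrow\quad j=j_k\ \text{ and }\ s\in I_k.\tag{15}$$

**Claim 5** *In $\mathcal M(S)$, let $k\in S$. Let $s_k^-$ and $s_k^+$ be the infimum and supremum of $\{s\in I_k:L_o(s)<0\}$. Then $s_k^-<s_k^+$, and every optimal saving policy is discontinuous in state $o$ at both of these log wealth levels.*

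**Proof.** Quitting with zero deviation is feasible, so $L_o\le0$. By Claim 4, item 1, $L_o(y_k)<0$, and continuity gives $s_k^-<s_k^+$. By Claim 4, item 2, and (15), $L_o$ vanishes on $(0,\alpha_2)\setminus\bigcup_{l\in S}I_l$. We treat $s^+=s_k^+$; the argument for $s_k^-$ is symmetric.

The loss vanishes at $s^+$ and on an open interval to its right. Let $\xi$ be an optimal deviation at a point $s$ of that interval. Holding next wealth fixed gives
$$0=L_o(s+u)-L_o(s)\le\varphi_o(\xi-u)-\varphi_o(\xi)$$
for small $u$ of either sign. Hence $\varphi_o'(\xi)=0$, and so $\xi=0$.

Now fix an optimal saving policy. Take $t_1<t_2<\cdots$ in $I_k$, with $t_l\to s^+$ and $L_o(t_l)<0$. Let $\xi_l$ be the policy's deviation at $t_l$, and extend this decision to an optimal plan.

By Claim 4 and (15), each of these plans follows the unique accepting run from $(o,(i_k,-j_k,0))$. Its audits start from log wealth levels that are bounded uniformly in $l$. By Claims 2 and 3, the audits have uniformly bounded length. Only finitely many assignments of options to histories can therefore occur. Passing to a subsequence, we may assume that all the plans use the same one.

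Let $F(s)$ be the infimum of the loss from $(o,s)$ under this assignment. The loss is a constant plus a finite positive combination of $\varphi$ and $\psi$ terms, evaluated at affine functions of the log wealth levels. The constraints $s'\le\bar s$ are linear. Hence $F$ is convex.

We have $F(t_1)<0$ and $F(t_l)=L_o(t_l)\to0$. So for some $\mu>0$ and all large $l$, the chord of $F$ from $t_1$ to $t_l$ has slope at least $\mu$. For $u>0$, convexity and the option of holding next wealth fixed give
$$\mu u\le F(t_l+u)-F(t_l)\le\varphi_o(\xi_l-u)-\varphi_o(\xi_l).$$
Thus $\varphi_o'(\xi_l)\le-\mu$, and $\xi_l$ does not tend to zero. The deviation is zero just to the right of $s^+$, so the policy is discontinuous at $s^+$. ■

#### 3.4.2 The number and size of jumps

We can now prove the main result.

**Proposition 1** *Let Assumption 1 hold, and let $S$ be an r.e. set of positive integers.*

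1. *If $S$ is infinite, every optimal saving policy of $\mathcal M(S)$ has infinitely many discontinuities on $[1,2]$.*
2. *If $S$ is finite, $\mathcal M(S)$ has finitely many jumps on every compact subinterval of $(0,2]$.*

*Consequently, deciding whether a model has finitely many jumps on $[1,2]$ is $\Sigma^0_2$-hard. The problem is undecidable even with an oracle for the halting problem, and neither the set of such models nor its complement is r.e.*

**Proof.**

*Part 1: Proof of item 1.* Apply Claim 5 to the disjoint intervals $I_k$ with $k\in S$.

*Part 2: Proof of item 2.* Fix a state $z$ and a compact interval $I\subset(0,2]$. Deviations are uniformly bounded, so the optimal next log wealth levels $s_1$ from $I$ form a bounded set. We show that, for some $T^*$, each of them extends to an optimal plan under which the agent is surely idle or dead after $T^*$ periods.

This is immediate in the idle state, at $\mathrm{fin}$ and at the checkout. In audit states it follows from Claim 3, item 2. So let $z\ne\mathrm{fin}$ be a vertex.

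[Case I] If $W_z(s_1)=0$, quitting is optimal.

[Case II] If $W_z(s_1)<0$, Claim 4 gives an accepting run with $|s_1+\mathbf n_1\cdot\boldsymbol\alpha|\le3\theta$. Thus $\mathbf n_1\cdot\boldsymbol\alpha$ is bounded. If $v_1$ is guarded, then $\mathbf n_1\in\mathbb N^3$, which leaves finitely many possibilities. Otherwise $v_1=o$ and $\mathbf n_1=(i_k,-j,0)$ with $k\in S$. Since $S$ is finite, there are again finitely many possibilities.

The pair $(v_1,\mathbf n_1)$ determines the rest of the run, so its length $T$ is bounded. The audits start at log wealth levels with $|s_t|\le T$, so their lengths are bounded too. This establishes the existence of $T^*$.

Truncate the model after $T^*$ periods, with terminal payoff $A^*\log x$ in the idle state and $-\infty$ elsewhere. The truncated value is at most $V$. By what we have just shown, it equals $V$ on $\{z\}\times I$, and the two problems have the same optimal first-period savings there. By Claim 1, the smallest optimal saving has finitely many discontinuities on $I$. There are finitely many states $z$, so item 2 follows.

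The remaining assertions follow from (F2). ■

The grid spacing in Assumption 4 of Dobrescu and Shanker (2022) must be small in proportion to the smallest jump. The next result shows that the smallest jump cannot be bounded from the model's size, even when the jumps are finite in number. The size of a discontinuity is the oscillation of the policy at that point.

**Corollary 1** *Let Assumption 1 hold, and let $f$ be a computable function with positive integer values. There is a model, of description length $N$ say, that has finitely many jumps on $[1,2]$ and the following property. In one discrete state, every optimal saving policy has two discontinuities in $[1,2]$ whose sizes and distance apart are all less than $1/f(N)$.*

**Proof.** Given a Turing machine, let $S=\{1\}$ if it halts and $S=\emptyset$ otherwise. In both cases $\mathcal M(S)$ has finitely many jumps on $[1,2]$.

Suppose the machine halts. All accepting runs from $o$ then have the same $\tau$. By Claim 4 and (15), $s_1^+-s_1^-\le6\theta^\tau$. Every optimal deviation in state $o$ has absolute value at most $\theta^\tau$: it is zero if $W_o$ vanishes at the chosen point, and Claim 4 applies otherwise. In wealth units, the two discontinuities of Claim 5 therefore have sizes and distance apart at most $12\theta^\tau$.

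If the corollary failed for $f$, we would have $12\theta^\tau\ge1/f(N)$ whenever the machine halts. This would be a computable upper bound on $\tau$, and hence on the running time of the counter machine on input $i_1$. It would decide the halting problem. ■

#### 3.4.3 The upper envelope and the discrete choice

In a state where all prices are zero, (1) takes the form $\max_a\{\log(x-a)+G(a)\}$. EGM maps an exogenous grid point $a$ to the endogenous point $x=a+1/G'(a)$. The upper-envelope step must determine whether $a$ is optimal at that $x$.

**Proposition 2** *Let Assumption 1 hold, and put $a_0=1/R$ and $a_1=1/(p_1R)$. There is a computable family of models, each with a state $z^*$ in which all prices are zero, such that:*

1. *$G$ is differentiable at $a_0$ and $a_1$, and EGM maps both points to $x=1$;*
2. *at least one of $a_0$ and $a_1$ is optimal at $x=1$.*

*No algorithm, given a model in the family, always returns an optimal one of these two points.*

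**Proof.** Given a Turing machine, build two counter machines, indexed by $d\in\{0,1\}$. Machine $d$ halts on input $d$ if the Turing machine halts with output $d$, and it halts in no other case.

Attach an unguarded vertex $w_d$, with increment $d\,\mathbf e_1$, whose only successor is the start vertex of machine $d$. Let the two programs share $\mathrm{fin}$, and form the model of their union. Add a state $z^*$, never re-entered, that offers the options of both $w_0$ and $w_1$.

Abbreviate the subscript $w_d$ to $d$. Then $b_d=-d\alpha_1$ and $a_d=e^{b_d}/R=1-1/A_d$. In state $z^*$ we have $G=\max\{G_0,G_1\}$, where
$$G_d(a)=h_{A_d}+(A_d-1)\log(Ra)-W_d(\log Ra).$$
By (2),
$$\log(1-a)+G_d(a)=-\varphi_d(\log Ra-b_d)-W_d(\log Ra).\tag{16}$$

There is at most one accepting run from $w_d$, and it has $\mathbf n_0=\mathbf 0$. Let $\eta_d=\kappa\lambda^T$ if it exists and has length $T$, and let $\eta_d=0$ otherwise. By Claim 4, $W_d$ attains its minimum, $-\eta_d$, at $b_d$.

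If $\eta_d=0$, then $W_d$ is identically zero. If $\eta_d>0$, an agent who has chosen $s'$ can return to log wealth $b_d$ in the next period, both in the audit and at the start vertex. Hence
$$-\eta_d\le W_d(s')\le-\eta_d+(\nu+\lambda)\varphi_{A^*}(b_d-s').$$
In either case $W_d'(b_d)=0$.

By (7) and (16),
$$\log(1-a_d)+G_{1-d}(a_d)\le-\gamma\alpha_1^2+\kappa<0\le\eta_d=\log(1-a_d)+G_d(a_d).$$
So $G=G_d$ near $a_d$, and $G'(a_d)=(A_d-1)/a_d=A_d$. This proves item 1.

By (16), $V(z^*,1)=\max\{\eta_0,\eta_1\}$, while saving $a_d$ is worth $\eta_d$. This proves item 2. If the Turing machine halts with output $d$, only $a_d$ is optimal. An algorithm that always returned an optimal point would therefore contradict (F2). ■

**Proposition 3** *Let Assumption 1 hold. There is a single model with a state $r$ for which no algorithm, given a rational $x\in[1,2]$, always returns an optimal option at $(r,x)$.*

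**Proof.** By (F2), there are disjoint r.e. sets $S_0$ and $S_1$ of positive integers that no decidable set separates. Take the programs of $\mathcal M(S_0)$ and $\mathcal M(S_1)$, with loaders $o_0$ and $o_1$ and a common vertex $\mathrm{fin}$. Add an unguarded vertex $r$ with increment $\mathbf 0$ and successors $o_0$ and $o_1$, and form the model of this program.

The wealth level $x_k=e^{y_k}=p_2^{j_k}p_1^{-i_k}$ is rational, lies in $[1,2]$, and can be computed from $k$.

Let $k\in S_d$. By Claim 4, item 1, $L_r(y_k)<0$. By item 2, any optimal decision at $(r,x_k)$ begins an accepting run through some loader $o_{d'}$. This run has $\mathbf n_0=(i_l,-j,0)$ with $l\in S_{d'}$, and $|y_k+\mathbf n_0\cdot\boldsymbol\alpha|\le3\theta^\tau$. By (15), $y_k\in I_l$. Hence $l=k$ and $d'=d$.

The option that targets $o_d$ is thus the only optimal option at $(r,x_k)$. An algorithm for optimal options would separate $S_0$ from $S_1$. ■

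## 4 Conclusion

In one-asset log-utility models with choice-dependent transitions and survival, exact upper-envelope recovery is decidable at every finite horizon. Under Assumption 1, it is undecidable at the infinite horizon. No algorithm recognizes the infinite-horizon models that have finitely many jumps on a given compact interval, and the jumps in those models can be smaller than any computable bound.

An error-free guarantee for infinite horizons must therefore restrict the class of models or exclude degenerate cases. Our construction leaves room for guarantees that hold for generic parameters, and for guarantees stated in terms of value loss. It also uses the agent's control over discrete transitions. We do not know whether finiteness of the jump set is decidable when all shocks are exogenous, as in the housing application of Dobrescu and Shanker (2022).
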